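# Sample Imbalance Forces the Slow Rate in Density Ratio Estimation via $f$-Divergence Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Density ratio estimation (DRE) is often carried out by minimizing an $f$-divergence loss computed from $R$ draws of $P$ and $S$ draws of $Q$. Kitazawa (2024) gave $L_p$ error bounds of order $KN^{-1/d}$, where $N=\min\{R,S\}$, for an idealized $K$-Lipschitz estimator. We prove that the worst-case error of the actual minimizer has exact order $(KN^{-1/d})^{1/2}$ when $d\ge50$ and $S\ge2R$. This holds for every smooth $f$ with $f''>0$, for $1\le p<d$, and for $1\le K\lesssim N^{1/d}$. The worst case occurs already at $P=Q$. When $P=Q$ and $S=R$, however, the error is at most of the minimax order. Doubling one sample can therefore slow convergence from $N^{-1/(d+2)}$ to $N^{-1/(2d)}$. Any fixed proportion $S/R\ne1$ has this effect in sufficiently high dimension. For $S=R$, we give a Lipschitz ratio at which even an oracle choice of $K\lesssim N^{1/d}$ does not improve on $N^{-1/(2d)}$.

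## 1 Introduction

DRE aims to recover $r=dQ/dP$ from samples of two distributions. It is used in covariate shift correction, generative modeling and the estimation of divergences. A standard method minimizes the empirical form of a variational representation of an $f$-divergence (Nguyen et al., 2010).

Kitazawa (2024) bounded the $L_p$ error of $K$-Lipschitz estimators of this kind. The bounds have order $N^{-1/d}$, hold for any $f$, and grow with moments of $r$. They involve the sample sizes only through $N=\min\{R,S\}$. At $P=Q$ the upper bound is of order $KN^{-1/d}$. The formal result, Theorem 4.8 of that paper, concerns functions within $O_p(N^{-1/2})$ of a Lipschitz interpolant of the *true* ratio. These functions are proposed as a model of early stopping.

Three questions remain for estimators that minimize the observed loss. Are they accurate at least when $P$ and $Q$ are close? Is their rate determined by $\min\{R,S\}$? If a fixed $K$ gives a slow rate, can another choice of $K$ repair it?

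In high dimension, the answer to each question is no. Points of the two samples enter the loss with different weights, so the sampling noise is skewed. We construct a density for which a sloped function fits skewed noise better than any nearly flat function. The minimizer then develops slopes where the true ratio is constant.

In summary, our contributions are the following.

1. We prove a lower bound of order $(KN^{-1/d})^{1/2}$ at $P=Q$, together with a matching upper bound for all pairs with ratio in the class.
2. We show that equal sample sizes remove the effect at $P=Q$. Discarding data can thus improve the rate polynomially.
3. We prove a lower bound of order $N^{-1/(2d)}$ that holds for all $K\lesssim N^{1/d}$ simultaneously, even when $R=S$.

**Related Work.** The minimax rate for Lipschitz ratios is $N^{-1/(d+2)}$. Holzmann and Meister (2026) attain it without smoothness assumptions on the individual densities. The slower rate $N^{-1/(2d)}$ is the classical entropy bound for minimum contrast estimators (Birgé and Massart, 1993). Kur et al. (2024) showed that the analogous slow rate occurs in convex regression.

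The closest results concern Lipschitz least squares with a fixed constant and $d\ge3$. Peng (2026) proved that $n^{-1/(2d)}$ is its worst-case rate in the supremum norm, and Wang (2026) proved this in $L_2$ under Gaussian noise. Their hard instances are triangular waves whose slope nearly exhausts the constraint. Our hard instance is the constant function, which uses none of it. Our bound is also sharp in $K$ and survives tuning. Symmetric noise cannot produce this behavior, because suboptimality of least squares is due to bias (Kur et al., 2023) and symmetry removes the bias at a constant.

Our balanced upper bound adapts the covering and concentration argument of Kur et al. (2023). Tent-shaped competitors appear in Peng (2026), and the use of disjoint slabs to obtain a fixed instance appears in Wang (2026). Discarding majority samples has been studied for other purposes. It can improve the worst-group error of linear classifiers (Chaudhuri et al., 2022), and it is minimax optimal under certain distribution shifts (Chatterji et al., 2022).

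## 2 Preliminaries: Notation, Setup, and Loss Functions

### 2.1 Notation and Setup

**Notation.** Distances and Lipschitz constants refer to the maximum norm $\|\cdot\|$, as in Kitazawa (2024). We write $\mathrm{med}$ for the median of three numbers. The pointwise median of three $K$-Lipschitz functions is $K$-Lipschitz. For a signed measure $\xi$, we write $\xi(g)=\int g\,d\xi$, and $|\xi|$ is its total variation. The volume of a set $D$ is $|D|$, and $\|\cdot\|_p$ is the norm of $L_p(P)$.

**Setup.** Let $P$ and $Q$ be distributions on $\Omega=[0,1]^d$ with ratio $r=dQ/dP$. Let $\hat P$ and $\hat Q$ be the empirical measures of independent samples of sizes $R$ and $S$, and put $N=\min\{R,S\}$. Fix $0<r_-<1<r_+$. Let $\mathcal F_K$ be the class of $K$-Lipschitz functions from $\Omega$ to $[r_-,r_+]$.

### 2.2 DRE with $f$-Divergence Loss Functions

**Definition 2.1 (Loss and approximate minimizers).** For a convex $f$, put $\ell_Q(u)=-f'(u)$ and $\ell_P(u)=f^*(f'(u))=uf'(u)-f(u)$. Define
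$$\mathcal L(\phi)=\hat Q(\ell_Q\circ\phi)+\hat P(\ell_P\circ\phi),\qquad
\mathcal M_K(t)=\Big\{\phi\in\mathcal F_K:\ \mathcal L(\phi)\le\min_{\mathcal F_K}\mathcal L+t\Big\}.$$

The minimum exists because $\mathcal F_K$ is compact. The loss need not be convex in $\phi$. We will use
$$\ell_Q'(u)=-f''(u),\qquad \ell_P'(u)=uf''(u).\tag{1}$$

The positive constants $c,C$ may change from line to line. They depend on $d$, $f$, $r_\pm$ and $p$. In the lower bounds they also depend on $r$ and on the number $\rho$ introduced below. They never depend on $R$, $S$, $K$ or $K_0$.

## 3 Main Results

### 3.1 Theoretical Results

**Assumption 3.1 (Assumption for the Convex Function $f$).** Throughout, $f\in C^3(0,\infty)$ and $f''>0$.

This covers the KL, Pearson, Hellinger, GAN and $\alpha$-divergence losses.

**Assumption 3.2 (Assumptions for the Lower Bound).** Fix $\rho\in(1,2]$ and a continuous function $r:\Omega\to(r_-,r_+)$.

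- **L1.** Either $r\equiv1$, or $r$ takes values on both sides of $1$.
- **L2.** The function $r$ equals a constant $r_0$ on some cube.
- **L3.** The sample sizes satisfy $r_0S/R\notin(1/\rho,\rho)$.
- **L4.** The dimension satisfies $d\ge d_0(\rho)$, with $d_0$ as in Lemma 4.1. In particular, $d_0(2)=50$, and $d_0(\rho)=O(\log\frac1{\rho-1})$ as $\rho\downarrow1$.

**Theorem 3.3 (Lower Bound).** Suppose that Assumption 3.2 holds, that $N\ge C$, and that $1\le K_0\le cN^{1/d}$. There is a distribution $P$ with density in $[c,C]$ such that $Q=rP$ is a distribution and the following holds with probability at least $1-e^{-N^{1/4}}$:
$$\|\phi-r\|_1\ge c\,(K_0N^{-1/d})^{1/2}\quad\text{for all }K\in[K_0,cN^{1/d}]\text{ and all }\phi\in\mathcal M_K(cK_0N^{-1/d}).\tag{2}$$
For $K_0=1$, one can take $P$ independent of $R$ and $S$, provided that the bound and the tolerance in (2) are divided by $\log^2N$.

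The tolerance in (2) is much larger than $N^{-1/2}$, so exact optimization is not required.

**Theorem 3.4 (Upper Bounds).** Let $d\ge3$ and $K\ge1$.

**(General case)** For every pair $(P,Q)$ with $r\in\mathcal F_K$, and for $1\le p<d$,
$$E\sup_{\phi\in\mathcal M_K(0)}\|\phi-r\|_p\le C\,(KN^{-1/d})^{1/2}.\tag{3}$$

**(Balanced case)** If $P=Q$ and $R=S$, then with probability at least $1-Ce^{-\sqrt N}$,
$$\sup_{\phi\in\mathcal M_K(0)}\|\phi-1\|_2\le C\,(KN^{-1/d})^{d/(d+2)}.\tag{4}$$

### 3.2 Consequences

In this subsection $d\ge50$, $N$ is large, and $\hat\phi_K$ is any measurable minimizer over $\mathcal F_K$. Taking $r\equiv1$ and $K_0=K$ in Theorem 3.3 gives the exact rate.

**Corollary 3.5 (Identical distributions are a worst case).** Let $\max\{R,S\}\ge2N$, $1\le p<d$ and $1\le K\le cN^{1/d}$. Then
$$\sup_{(P,Q):\,r\in\mathcal F_K}E\|\hat\phi_K-r\|_p\ \asymp\ \sup_{P=Q}E\|\hat\phi_K-1\|_p\ \asymp\ (KN^{-1/d})^{1/2}.$$

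Thus no upper bound on a divergence, on moments of $r$, or on derivatives of $r$ can improve (3). The last part of Theorem 3.3, combined with (4), shows that $\min\{R,S\}$ does not determine the rate.

**Corollary 3.6 (More data can slow convergence).** Fix $K\ge1$. There is a single distribution $P=Q$, with density bounded above and away from zero, such that with probability tending to one,
$$\|\hat\phi_K-1\|_2\lesssim N^{-1/(d+2)}\quad\text{if }(R,S)=(N,N),$$
$$\|\hat\phi_K-1\|_2\gtrsim N^{-1/(2d)}/\log^2N\quad\text{if }(R,S)=(N,2N).$$

Equal sample sizes do not help in general, because L3 involves $r_0S/R$.

**Corollary 3.7 (Tuning does not improve the rate).** Let $R=S$, $r_-<1/2$, $r_+>2$ and $r(x)=\mathrm{med}(1/2,\,3-4x_1,\,2)$. For each large $N$ there is a pair $(P,Q)$ with ratio $r$ such that, with probability at least $1-e^{-N^{1/4}}$,
$$\inf_{0\le K\le cN^{1/d}}\|\hat\phi_K-r\|_1\ge cN^{-1/(2d)}.$$

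For $K\ge1$ this is (2). For $K<1$ the oscillation of $\hat\phi_K$ is below $1$, so its error is at least $1/4$ throughout one of the two plateaus of $r$. By (3), the fixed choice $K=4$ already attains this rate. The corollary covers every data-dependent choice of $K$ in the stated range.

## 4 Overview of the Lower Bound Derivation

We first isolate the effect of skewness on two points. We then arrange many such pairs so that their effects add up, and finally pass to the $f$-divergence loss. All proofs, including those of the upper bounds, are in the Appendix.

### 4.1 Skewed Noise at Two Points

Near a constant ratio, the loss is approximately linear. After rescaling, points of one sample have weight $1$ and points of the other have weight $-w$, where $0<w<1$.

Let $\alpha=3\lambda/4$ and $\beta=\lambda/4$. Let $H_a,H_b,L_a/w,L_b/w$ be independent Poisson variables with means $\alpha,\beta,\alpha/w,\beta/w$. Put
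$$A=H_a-L_a,\qquad B=H_b-L_b,\qquad \kappa=E\,\mathrm{med}(0,A,-B).$$
Both $A$ and $B$ are centered. At $w=1$ they would be symmetric and $\kappa$ would vanish. Let $M=\binom{d-1}{\lfloor(d-1)/2\rfloor}$.

**Lemma 4.1.** For each $\rho\in(1,2]$ there are $\lambda_0\in(0,1]$ and $d_0(\rho)\ge50$ such that
$$\kappa\sqrt M\ge30\sqrt\lambda\tag{5}$$
whenever $d\ge d_0(\rho)$, $w\le1/\rho$ and $\lambda\in[\lambda_0/2,\lambda_0]$. One can take $d_0(2)=50$, and $d_0(\rho)=O(\log\frac1{\rho-1})$ as $\rho\downarrow1$.

### 4.2 Construction of the Distribution

Let $V$ be the set of the $M$ vectors in $\{-1,1\}^{d-1}$ with exactly $\lfloor(d-1)/2\rfloor$ positive entries. For $k\in\mathbb Z$ and $y\in\mathbb Z^{d-1}$, define a *hub* of *level* $k$ by
$$h(k,y)=\big(3k,\ 6y+(2+\iota_k)\mathbf 1\big),$$
where $\iota_k\in\{0,1\}$ is the parity of $k$ and $\mathbf 1=(1,\dots,1)$.

The *link* $(k,y)$ joins $h=h(k,y)$ to $h'=h(k+1,y)$. It carries $M$ *pairs* of *sites*
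$$a=h+(1,v),\qquad b=h'+(-1,v),\qquad v\in V.$$
The site $a$ has level $k$, and $b$ has level $k+1$. We have $\|a-h\|=\|a-b\|=\|b-h'\|=1$ and $\|h-h'\|=3$. Each *cell* $6z+[0,6]^d$, $z\in\mathbb Z^d$, contains two links.

Suppose that the sites of a pair carry real *charges* $A$ and $B$. Put $m=\mathrm{med}(0,A,-B)$ and
$$\Gamma(\psi)=m\big(\psi(a)-\psi(b)\big)+(A-m)\big(\psi(a)-\psi(h)\big)+(B+m)\big(\psi(b)-\psi(h')\big).$$
Expanding gives
$$A\psi(a)+B\psi(b)=\Gamma(\psi)+(A+B)\frac{\psi(h)+\psi(h')}2+\Big(m+\frac{B-A}2\Big)\big(\psi(h')-\psi(h)\big).\tag{6}$$
For every $1$-Lipschitz $\psi$,
$$|\Gamma(\psi)|\le\gamma:=|m|+|A-m|+|B+m|\le|A|+|B|.\tag{7}$$

The geometry allows all the terms $\Gamma$ to be maximized at once, even by a sloped function.

**Lemma 4.2.** Assign arbitrary charges to all sites, and let $(u_k)$ satisfy $|u_{k+1}-u_k|\le1$. There is a $1$-Lipschitz $\psi^*$ on $\mathbb R^d$ with $\psi^*(h(k,y))=u_k$ at every hub and $\Gamma(\psi^*)=\gamma$ for every pair.

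For the charges of Section 4.1, the last coefficient in (6) has mean $\kappa$. A unit rise along a link therefore gains $M\kappa$ on average, while the fluctuations have order $\sqrt{M\lambda}$. Inequality (5) makes the gain dominate.

**Definition 4.3 (Periodic density).** Let $n_0$ be a power of two and let $\theta\in(0,1/2]$. Call the link $(k,y)$ *backward* if $k\bmod4n_0\in\{0,\dots,2n_0-1\}$, and *forward* otherwise. Give the sites $(a,b)$ of each pair the masses $(3/4,1/4)$ on forward links and $(1/4,3/4)$ on backward links. Spread the mass of each site uniformly over the ball of radius $\theta$ around it. Add a uniform background of mass $\theta$ per cell. Let $\nu$ be the resulting density.

The density $\nu$ lies between two positive constants that depend only on $d$ and $\theta$.

### 4.3 Lower Bound for the Linearized Loss

Let $\Pi$ and $\Pi'$ be independent Poisson processes with intensities $\lambda\nu$ and $\lambda\nu/w$. By independent marking, label each point with the site, or the background, from which it came. Let $\eta$ be the restriction of $\Pi-w\Pi'$ to the box
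$$\mathcal B_n=[-6n,6n]\times[0,6n/\theta]^{d-1},$$
where $1/\theta$ is an integer. This box contains $J=4n(n/\theta)^{d-1}$ links. Put $s=\sqrt{M\lambda}$. Call a $1$-Lipschitz function $\psi$ on $\mathcal B_n$ *flat* if $|\psi|\le\theta n$.

**Proposition 4.4.** For $d\ge50$ there is $\theta=\theta(d)$ with the following property. Suppose that $\lambda\le1$, that (5) holds, and that $n$ is a power of two with $1/\theta\le n\le n_0$. On an event of probability at least $1/10$, determined by the labelled points in $\mathcal B_n$, both of the following hold.

1. $|\eta|\le30s^2J$.
2. For every flat $\psi$ there is a $1$-Lipschitz $\tilde\psi$ on $\mathcal B_n$ such that
$$\tilde\psi=\psi\text{ on }\partial\mathcal B_n,\qquad|\tilde\psi|\le7n,\qquad\eta(\tilde\psi)-\eta(\psi)\ge sJ.$$

### 4.4 Lower Bound for the $f$-Divergence Loss

We now shrink the construction by a factor $\varepsilon\asymp N^{-1/d}$. Replacing $\psi$ by $\tilde\psi$ gains an amount of order $K\varepsilon$ per unit volume, and the curvature of the loss costs $O((K\varepsilon n)^2)$. The gain prevails up to the amplitude $K\varepsilon n\asymp\sqrt{K\varepsilon}$.

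Assume L3 and L4, and fix $\omega>0$. Put $N_-=\min\{R,r_0S\}$ and $w=N_-/\max\{R,r_0S\}$. Let $\varepsilon$ satisfy
$$\lambda:=N_-\omega\varepsilon^d\in[\lambda_0/2,\lambda_0].$$
Let $n(K)$ be the largest power of two with $K\varepsilon\,n(K)^2\le c_1$, where $c_1$ is a small constant fixed in the proof. Constants may now also depend on $\omega$.

**Theorem 4.5.** Let $N\ge C$ and $1\le K_0\le cN^{1/d}$. Let $D\subset\Omega$ be an axis-parallel box with all sides at least $N^{-1/(8d)}$. Suppose that, on $D$, the ratio equals $r_0$ and $P$ has density $\omega\nu(x/\varepsilon)$ with $n_0=n(K_0)$. Then with probability at least $1-e^{-N^{1/4}}$,
$$P\big\{x:\ |\phi(x)-r(x)|\ge c(KN^{-1/d})^{1/2}\big\}\ge c\,|D|\sqrt{K_0/K}\tag{8}$$
for all $K\in[K_0,cN^{1/d}]$ and all $\phi\in\mathcal M_K(c|D|K_0N^{-1/d})$.

## 5 Conclusions

For minimizers of the observed loss, the bound $KN^{-1/d}$ must be replaced by its square root. In high dimension the square root is sharp for every loss satisfying Assumption 3.1, even when the two distributions coincide. Tuning $K$ does not improve the rate $N^{-1/(2d)}$.

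The results have three limitations. First, the threshold $50$ is not optimized, and we have not proved the lower bound for $3\le d<50$. Second, the results are asymptotic with small constants, and the hard density oscillates at the scale of the sample spacing. Third, they do not cover an iterate that is stopped while its excess training loss is above the tolerance in (2).

## References

- L. Birgé and P. Massart (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* 97.
- N. S. Chatterji, S. Haque and T. Hashimoto (2022). Undersampling is a minimax optimal robustness intervention in nonparametric classification. arXiv:2205.13094.
- K. Chaudhuri, K. Ahuja, M. Arjovsky and D. Lopez-Paz (2022). Why does throwing away data improve worst-group error? arXiv:2205.11672.
- R. M. Dudley (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40.
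- N. Fournier and A. Guillin (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162.
- H. Holzmann and A. Meister (2026). Local polynomial density ratio estimation. arXiv:2609.38412.
- Y. Kitazawa (2024). Bounds on $L_p$ errors in density ratio estimation via $f$-divergence loss functions. arXiv:2410.01516; ICLR 2025.
- A. N. Kolmogorov and V. M. Tikhomirov (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.
- G. Kur, F. Gao, A. Guntuboyina and B. Sen (2024). Convex regression in multidimensions: suboptimality of least squares estimators. *Ann. Statist.* 52.
- G. Kur, E. Putterman and A. Rakhlin (2023). On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508.
- X. Nguyen, M. J. Wainwright and M. I. Jordan (2010). Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inform. Theory* 56.
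- J. Peng (2026). Sup-norm convergence rates of nonparametric least squares estimators via local perturbations. arXiv:2612.09358.
- X. Wang (2026). Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456.

## Appendix A: Proofs of the Lower Bound

### A.1 Proof of Lemma 4.1

Put $L=L_a+L_b$, $m=\mathrm{med}(0,A,-B)$ and
$$m_0=L_b\,1\{H_a\ge1,H_b=0\}-L_a\,1\{H_b\ge1,H_a=0\}.$$
Since $\alpha>\beta$ and $\alpha\beta(\alpha-\beta)/2=3\lambda^3/64$, expanding the exponentials gives
$$Em_0=e^{-\lambda}\big[\beta(e^\alpha-1)-\alpha(e^\beta-1)\big]\ge\tfrac3{64}e^{-\lambda}\lambda^3,\qquad Em_0=\tfrac3{64}\lambda^3+O(\lambda^4).$$
There are four cases.

- If $H_a=H_b=0$, then $m=0$.
- If $H_a\ge1$ and $H_b=0$, then $m=\min\{(H_a-L_a)_+,L_b\}\ge L_b-(L-1)_+$.
- If $H_a=0$ and $H_b\ge1$, then $m=-\min\{L_a,(H_b-L_b)_+\}\ge-L_a$.
- If $H_a,H_b\ge1$, then $m\ge\min\{0,A\}\ge-(L-1)_+$, and $m=0$ when $L\le1$.

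Hence $m=m_0$ when $L\le1$ or $H_a=H_b=0$. In all cases,
$$m\ge m_0-1\{H_a\ge1\}(L-1)_+.$$

*The case $w\le1/2$.* Write $L=wj$, where $j$ is Poisson with mean $\lambda/w$. If $L>1$, then $j\ge3$, so $j^3\le\frac92j(j-1)(j-2)$. Since $(x-1)_+\le4x^3/27$ for $x\ge0$,
$$E(L-1)_+\le\tfrac23w^3E[j(j-1)(j-2)]=\tfrac23\lambda^3.$$
The event $\{H_a\ge1\}$ is independent of $L$ and has probability at most $3\lambda/4$. Therefore
$$\kappa\ge\tfrac3{64}e^{-\lambda}\lambda^3-\tfrac12\lambda^4\ge\lambda^3(3-35\lambda)/64.\tag{9}$$

For $\rho=2$, take $\lambda_0=1/16$. The function $\lambda^{5/2}(3-35\lambda)/64$ is log-concave on $[1/32,1/16]$ and exceeds $5\cdot10^{-6}$ at both endpoints. For $d\ge50$ we have $M\ge\binom{49}{24}>6\cdot10^{13}$, so $\sqrt M>7\cdot10^6$. This proves (5) for $\rho=2$.

*The case $1/2<w<1$.* Let $T$ be the sum of the four Poisson counts. Its mean is at most $3\lambda$, and $|m|,|m_0|\le T$. Thus the event $\{T\ge4\}$ contributes $O(\lambda^4)$ to $E(m-m_0)$.

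If $T\le3$, then $m\ne m_0$ requires $H_a+H_b=1$ and $L=2w$. Suppose that these hold.

- If $H_a=1$, then $m-m_0=-(2w-1)1\{L_b>0\}$.
- If $H_b=1$, then $m-m_0=(2w-1)1\{L_a>0\}$.

Consequently,
$$E(m-m_0)=-\frac{2w-1}{2w^2}\big[\alpha(\lambda^2-\alpha^2)-\beta(\lambda^2-\beta^2)\big]+O(\lambda^4).$$
The bracket equals $\alpha\beta(\alpha-\beta)$. Hence
$$\kappa=\tfrac3{64}(1/w-1)^2\lambda^3+O(\lambda^4),\tag{10}$$
with an absolute implied constant for $\lambda\le1$.

For $\rho<2$, let $\lambda_0$ be a small absolute multiple of $(\rho-1)^2$. By (9) and (10), $\kappa\ge(\rho-1)^2\lambda^3/64$ for all $w\le1/\rho$ and $\lambda\le\lambda_0$. Thus (5) holds once $M$ exceeds an absolute multiple of $(\rho-1)^{-14}$. Since $M\ge2^{d-1}/d$, the bound on $d_0$ follows. ∎

### A.2 Proof of Lemma 4.2

Set $\psi^*=u_k$ at the hubs of level $k$. For a pair on the link $(k,y)$, define
$$(\psi^*(a),\psi^*(b))=\begin{cases}(u_k+\sigma,\ u_{k+1}+\sigma)&\text{if }AB\ge0,\\ (u_k+\operatorname{sgn}A,\ u_k)&\text{if }AB<0,\ |A|\ge|B|,\\ (u_{k+1},\ u_{k+1}+\operatorname{sgn}B)&\text{if }AB<0,\ |A|<|B|.\end{cases}$$
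In the first case, $\sigma\in\{-1,1\}$ is chosen so that $\sigma A\ge0$ and $\sigma B\ge0$. In the three cases $m$ equals $0$, $-B$ and $A$, respectively, and substitution gives $\Gamma(\psi^*)=\gamma$.

We check the Lipschitz condition on hubs and sites. The two values within a pair differ by at most $1$, as required. Every value at a site of level $k$ is within $1$ of $u_k$. Now take two distinct points that do not form a pair, with levels differing by $j\ge0$.

- Two hubs have values within $j$, and their distance is at least $3j$.
- A hub and a site have values within $j+1$. Their first coordinates differ by at least $|3j-1|\ge j+1$.
- Two sites have values within $j+2$.

It remains to show that two such sites are at distance at least $j+2$.

- If $j\ge2$, their first coordinates differ by at least $3j-2\ge j+2$.
- If $j\le1$ and their indices $y$ differ, the distance is at least $3$. Indeed, the last $d-1$ coordinates of a site lie in $6y+[1,4]^{d-1}$.
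- If $j=0$ and $y$ is the same, they are distinct vertices of a cube of side $2$.
- If $j=1$ and $y$ is the same, their difference is, up to sign, $(t,\ v'-v\pm\mathbf 1)$ with $t\in\{1,3,5\}$. When $v\ne v'$, the vector $v'-v$ has both an entry $2$ and an entry $-2$, so the norm is at least $3$. When $v=v'$, the value $t=1$ occurs only for a pair.

Thus $\psi^*$ is $1$-Lipschitz on hubs and sites. The formula $z\mapsto\inf_{z'}\{\psi^*(z')+\|z-z'\|\}$ extends it to $\mathbb R^d$. ∎

### A.3 Proof of Proposition 4.4

Let $\Psi$ be the set of $1$-Lipschitz functions on $\mathcal B_n$ that are bounded in absolute value by $7n$. We need a version of the dyadic bound of Dudley (1969) with explicit constants.

**Lemma A.1.** Let $\xi_i$ be independent random signed measures, one supported in each of the $J/2$ cells of $\mathcal B_n$. Suppose that $E\xi_i(1)=0$, $E|\xi_i|\le t_1$ and $E\xi_i(1)^2\le t_2^2$. Then
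$$E\sup_{\psi\in\Psi}\Big|\sum_i\xi_i(\psi)\Big|\le(3t_1+4t_2)J/2.$$

*Proof.* Move each $\xi_i$ to the center of its cell. This changes $\xi_i(\psi)$ by at most $3|\xi_i|$.

Tile $\mathcal B_n$ by cubes of side $6n$ and subdivide them dyadically. There are $2^{-jd}J/2$ cubes of side $6\cdot2^j$. The total signed mass of each has expected absolute value at most $2^{jd/2}t_2$. Successively move these masses to the centers of the parent cubes, over the distance $3\cdot2^j$. At side $6n$, use $|\psi|\le7n$. The expected cost of these steps is at most
$$\frac{t_2J}2\Big(3\sum_{j\ge0}2^{j(1-d/2)}+7n^{1-d/2}\Big).$$
The bracket is below $4$ for $d\ge50$ and $n\ge2$. ∎

**Step 1: Decomposition.** Let the charge of a site be the $\eta$-mass of the points with its label. For a link $e$ with hubs $h_e,h_e'$, sum over its $M$ pairs to define
$$\tau_e=\sum(A+B),\qquad\mu_e=\sum\Big(m+\frac{B-A}2\Big).$$
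The numbers $A-m$ and $B+m$ never have opposite signs, so $|m+(B-A)/2|\le|A+B|/2$. Also $E(A+B)^2=\lambda(1+w)\le2\lambda$. By independence of the pairs,
$$E\tau_e=0,\qquad E\tau_e^2\le2s^2,\qquad\operatorname{Var}\mu_e\le s^2/2.$$

Exchanging $A$ and $B$ changes the sign of $m$. Thus $E\mu_e=M\kappa$ on the forward links, $-2n\le k<0$, and $E\mu_e=-M\kappa$ on the backward links, $0\le k<2n$. Telescoping gives
$$\Lambda(\psi):=\sum_e(E\mu_e)\big(\psi(h_e')-\psi(h_e)\big)=M\kappa\sum_y\big[2\psi(h(0,y))-\psi(h(-2n,y))-\psi(h(2n,y))\big].$$

Call a cell *inner* if it is at distance at least $6\theta n$ from the faces $z_1=\pm6n$ of $\mathcal B_n$, and at least $6n$ from the other faces. Since $\theta n\ge1$, at most a fraction $2d\theta$ of the cells are not inner. By (6) and (7), every $\psi\in\Psi$ satisfies
$$\Big|\eta(\psi)-\sum_{\text{pairs in inner cells}}\Gamma(\psi)-\Lambda(\psi)\Big|\le Z:=Z_1+\dots+Z_5,\tag{11}$$
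where the five terms are as follows.

1. $Z_1=3\sum_e|\mu_e-E\mu_e|$. Its mean is at most $(3/\sqrt2)sJ$.
2. $Z_2=\sup_\Psi|\sum_e\tau_e(\psi(h_e)+\psi(h_e'))/2|$. Lemma A.1 with $t_1=2\sqrt2s$ and $t_2=2s$ gives $EZ_2\le(3\sqrt2+4)sJ$.
3. $Z_3$ is the sum of $|A|+|B|$ over the pairs outside the inner cells. Since $E(|A|+|B|)\le2\lambda$, we have $EZ_3\le4d\theta s^2J$.
4. $Z_4=\theta|\eta|$ accounts for moving points to their sites. Here $E|\eta|=\lambda(2M+\theta)J\le3s^2J$.
5. $Z_5$ is the supremum over $\Psi$ of the absolute contribution of the background points. Lemma A.1 with $t_1=2\theta\lambda$ and $t_2=\sqrt{2\theta\lambda}$ gives $EZ_5\le6\sqrt\theta\,sJ$.

The first two means sum to less than $10.5\,sJ$. Since $s\le\sqrt M$, we can choose $\theta\le1/(90d)$, depending only on $d$ and with $1/\theta$ an integer, so that $EZ\le11sJ$. By Markov's inequality, the event
$$Z\le14sJ,\qquad|\eta|\le30s^2J$$
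has probability at least $1-\frac{11}{14}-\frac1{10}>\frac1{10}$. We work on this event.

**Step 2: The competitor.** Let $\psi$ be flat. Take $\psi^*$ from Lemma 4.2 with $u_k=2n-|k|$. Define
$$\psi^+(z)=\min_{z'\in\partial\mathcal B_n}\{\psi(z')+\|z-z'\|\},\qquad\psi^-(z)=\max_{z'\in\partial\mathcal B_n}\{\psi(z')-\|z-z'\|\}.$$
Then $\psi^-\le\psi\le\psi^+$, with equality on the boundary. Put $\tilde\psi=\mathrm{med}(\psi^-,\psi^*,\psi^+)$. This function is $1$-Lipschitz and equals $\psi$ on the boundary. It also satisfies $|\tilde\psi|\le\theta n+6n\le7n$.

Let $z$ be a hub or a site in an inner cell. Its distance to the boundary is $t=6n-|z_1|\ge6\theta n$. We have $\psi^+(z)\ge t-\theta n$ and $\psi^-(z)\le-(t-\theta n)$. Since $\theta n\ge1$,
$$|\psi^*(z)|\le t/3+2\le t-\theta n.$$
Therefore $\tilde\psi(z)=\psi^*(z)$. In particular, $\Gamma(\tilde\psi)=\gamma\ge\Gamma(\psi)$ for every pair in an inner cell.

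**Step 3: The gain.** The hubs of levels $\pm2n$ lie on the boundary, so
$$\Lambda(\tilde\psi)-\Lambda(\psi)=2M\kappa\sum_y(\tilde\psi-\psi)(h(0,y)).$$
There are $J/(4n)$ summands. Each is nonnegative, because both $\psi^*=2n$ and $\psi^+$ are at least $\psi$ at these hubs. A fraction at least $1-2d\theta$ of the hubs lie in inner cells, where the summand is at least $(2-\theta)n$. By (5), $M\kappa\ge30s$. Hence
$$\Lambda(\tilde\psi)-\Lambda(\psi)\ge30(1-3d\theta)sJ\ge29sJ.$$
Applying (11) to both functions gives $\eta(\tilde\psi)-\eta(\psi)\ge29sJ-2Z\ge sJ$. ∎

### A.4 Proof of Theorem 4.5

We have $N_-\asymp N$ and $\varepsilon\asymp N^{-1/d}$. Inequality (5) holds by Lemma 4.1. For $n=n(K)$,
$$K\varepsilon n\asymp\sqrt{K\varepsilon},\qquad\tfrac12\sqrt{K_0/K}\le n/n_0\le1.$$
Once $c_1$ is fixed, we take the constant in $K\le cN^{1/d}$ small enough that $n\ge1/\theta$ and $r_0\pm7K\varepsilon n\in[r_-,r_+]$.

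**Step 1: Poisson sample sizes.** Extend both samples to infinite sequences. Let $R'$ and $S'$ be independent Poisson variables with means $R$ and $S$. Define $\hat P'$, $\hat Q'$ and $\mathcal L'$ from the first $R'$ and $S'$ points, keeping the weights $1/R$ and $1/S$.

Except with probability $Ce^{-c\sqrt N}$, we have $|R'-R|\le R^{3/4}$ and $|S'-S|\le S^{3/4}$. Then
$$|\mathcal L'(\phi)-\mathcal L(\phi)|\le CN^{-1/4}\quad\text{for all }\phi:\Omega\to[r_-,r_+].\tag{12}$$

**Step 2: Many boxes are good.** For a power of two $n\in[1/\theta,n_0]$, consider those boxes
$$\varepsilon\big(\mathcal B_n+(12n_0i,\ 6ny/\theta)\big),\qquad i\in\mathbb Z,\ y\in\mathbb Z^{d-1},$$
that lie in $D$. They have disjoint interiors, and the translations preserve $\nu$. The periods of this array are at most $C\varepsilon n_0\le CN^{-1/(2d)}$, which is much less than the sides of $D$. The boxes therefore have total volume at least $c|D|n/n_0$. Their number is at least $c|D|(\varepsilon n_0)^{-d}\ge cN^{3/8}$.

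Identify each box with $\mathcal B_n$. In these coordinates,
$$\hat Q'/r_0-\hat P'=\sigma\eta/N_-,$$
where $\eta$ has the law in Section 4.3. The sign is $\sigma=1$ if $r_0S<R$, and $\sigma=-1$ otherwise.

Call a box *good* if the event of Proposition 4.4 occurs in it. For fixed $n$, these events are independent. Apply Hoeffding's inequality and a union bound over the $O(\log N)$ values of $n$. With probability at least $1-e^{-N^{1/4}}$, inequality (12) holds and, for every $n$, at least $1/20$ of the boxes are good. The rest of the proof is deterministic.

**Step 3: Improvement in one box.** Fix $K$ and $\phi$ as in the statement, and let $n=n(K)$. In each box write $\phi=r_0+\sigma K\varepsilon\psi$, where $\psi$ is $1$-Lipschitz on $\mathcal B_n$.

Suppose that the box is good and $\psi$ is flat. Replace $\phi$ on this box by $r_0+\sigma K\varepsilon\tilde\psi$. Both functions are within $7K\varepsilon n$ of $r_0$. By (1) and Taylor's formula, the change in $\mathcal L'$ is at most
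$$-\frac{r_0f''(r_0)K\varepsilon}{N_-}\,\eta(\tilde\psi-\psi)+\frac{C(K\varepsilon n)^2}{N_-}|\eta|\ \le\ -\frac{K\varepsilon sJ}{N_-}\big(r_0f''(r_0)-Cc_1\sqrt M\big).$$
Here $C$ depends only on $f$ and $r_\pm$. Fix $c_1$ so that the bracket is at least $r_0f''(r_0)/2$. The box has volume $(6\varepsilon)^dJ/2\asymp J/N_-$. Thus $\mathcal L'$ decreases by at least $cK\varepsilon$ times that volume.

These replacements preserve boundary values, so any number of them can be made together. The resulting function belongs to $\mathcal F_K$, as one sees by splitting segments at the box boundaries. The changes in $\mathcal L'$ add.

**Step 4: Conclusion.** Suppose that $\psi$ is flat in at least half of the good boxes. Then $\mathcal L'$ can be decreased within $\mathcal F_K$ by at least
$$cK\varepsilon|D|n/n_0\ge c|D|K_0N^{-1/d}.$$
This is at least $cN^{-1/8-1/d}$, which dominates the error in (12). We obtain a contradiction if the constant in the tolerance is small enough.

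Hence at least $1/40$ of all boxes contain a point where $|\phi-r_0|>\theta K\varepsilon n$. Within distance $\theta\varepsilon n/2$ of such a point,
$$|\phi-r_0|>\theta K\varepsilon n/2\ge c\sqrt{K\varepsilon}.$$
This neighborhood occupies at least a fixed fraction of its box. Since the density of $P$ is bounded below on $D$, inequality (8) follows. ∎

### A.5 Proof of Theorem 3.3

Let $D$ be a closed axis-parallel cube in the interior of the cube in L2. We first show that, for a small fixed $\omega$, any density on $D$ bounded by $\omega\sup\nu$ can be extended so that both $P$ and $rP$ are distributions. Let $t\le C\omega$ be its mass.

If $r\equiv1$, spread the mass $1-t$ uniformly over $\Omega\setminus D$.

Otherwise $r$ takes values on both sides of $1$ in $\Omega\setminus D$. By continuity, there are probability densities $p_1,p_2$ on that set, bounded above and away from zero, with $\int rp_1<1<\int rp_2$. For small $\omega$, some mixture $\bar p$ of them satisfies $\int r\bar p=(1-r_0t)/(1-t)$. Use the density $(1-t)\bar p$ on $\Omega\setminus D$.

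Now choose $\varepsilon$ so that $\lambda=\lambda_0$, and put on $D$ the density of Theorem 4.5. Multiplying the threshold in (8) by the mass in (8) gives (2).

For the last assertion, divide $D$ into slabs $D_j$, $j\ge1$, of relative widths $1/(j(j+1))$. Define $\varepsilon_j$ by $2^j\omega\varepsilon_j^d=\lambda_0$. On $D_j$ use the density of Theorem 4.5 with $\varepsilon=\varepsilon_j$ and $K_0=1$. For the finitely many $j$ with $\varepsilon_j>c_1$, use $n_0=1$. Extend to $\Omega$ as above.

Given $R$ and $S$, choose $j$ with $2^{j-1}<N_-\le2^j$. Then $\lambda\in(\lambda_0/2,\lambda_0]$, and the width and volume of $D_j$ have order $\log^{-2}N$. For large $N$, Theorem 4.5 applies to $D_j$ and gives the claim. ∎

## Appendix B: Proofs of the Upper Bounds

### B.1 Proof of (3)

We use the following case of Theorem 1 of Fournier and Guillin (2015). If $\hat\mu$ is the empirical measure of $n$ independent draws from a distribution $\mu$ on $\Omega$, and $0<q<d/2$, then
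$$E\,W_q^q(\mu,\hat\mu)\le C_{d,q}\,n^{-q/d}.$$
Here $W_q^q$ is the optimal transport cost for $\|x-y\|^q$.

It suffices to treat $2<p<d$. Let $\phi\in\mathcal M_K(0)$ and $\Delta=\phi-r$. For $t>0$, the function $\phi_t=\mathrm{med}(r-t,\phi,r+t)$ lies between $r$ and $\phi$, and it belongs to $\mathcal F_K$. Put $g_t^P=\ell_P(\phi)-\ell_P(\phi_t)$, and define $g_t^Q$ in the same way. By (1),
$$g_t^P+rg_t^Q=\int_{\phi_t}^{\phi}(u-r)f''(u)\,du\ge c(\Delta^2-t^2)_+.$$
Since $\mathcal L(\phi)\le\mathcal L(\phi_t)$,
$$c\int(\Delta^2-t^2)_+\,dP\le(P-\hat P)(g_t^P)+(Q-\hat Q)(g_t^Q).\tag{13}$$

Let $\zeta(x,y)=\min\{1,K\|x-y\|\}$. Each of the two functions $g_t$ is bounded, is $CK$-Lipschitz, and vanishes where $|\Delta|\le t$. Also $|\Delta(x)-\Delta(y)|\le C\zeta$. Hence
$$|g_t(x)-g_t(y)|\le C\zeta\,1\{t<|\Delta(x)|+C\zeta\}.$$

Let $\pi$ be the sum of optimal couplings of $(P,\hat P)$ and $(Q,\hat Q)$ for the exponent $p/2$. Its first marginal is at most $(1+r_+)P$. Multiply (13) by $t^{p-3}$ and integrate over $t>0$. Young's inequality and the bound $\zeta^{p-1}\le\zeta^{p/2}$ then give
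$$\|\Delta\|_p^p\le C\int\big(\zeta|\Delta(x)|^{p-2}+\zeta^{p-1}\big)\,d\pi\le\tfrac12\|\Delta\|_p^p+C\int\zeta^{p/2}\,d\pi.$$
The last integral does not depend on $\phi$, and its mean is at most $C(KN^{-1/d})^{p/2}$. Jensen's inequality gives (3). ∎

### B.2 Proof of (4)

Put $\delta=(KN^{-1/d})^{d/(d+2)}$, so that $N\delta^2=(K/\delta)^d\ge\sqrt N$. We may assume that $\delta\le\min\{1-r_-,r_+-1\}$, since otherwise the claim is trivial. By Kolmogorov and Tikhomirov (1959), $\mathcal F_K$ contains a $\delta$-net $\mathcal G$ for the supremum norm with $\log\#\mathcal G\le C(K/\delta)^d=CN\delta^2$.

Let $\xi=\hat Q-\hat P$. For $g\in\mathcal G$, define
$$Z_g=\sup\{\xi(\phi-g):\ \phi\in\mathcal F_K,\ \sup|\phi-g|\le\delta\},$$
and put
$$Z=\sup\{\xi(\psi):\ \psi\text{ is }K\text{-Lipschitz},\ \sup|\psi|\le\delta\}.$$
Because $P=Q$ and $R=S$, the measures $\xi$ and $-\xi$ have the same law. This is where balance is needed. With $\phi,\phi'$ ranging over the set that defines $Z_g$, it gives
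$$EZ_g=E\sup_{\phi,\phi'}\xi\Big(\frac{\phi-\phi'}2\Big)\le EZ.$$
Changing one observation changes $Z_g$ and $Z$ by at most $2\delta/N$. The bounded differences inequality and a union bound show that, except with probability $Ce^{-N\delta^2}$,
$$Z_g\le Z+C\delta^2\quad\text{for all }g\in\mathcal G.\tag{14}$$

Let $q_P$ and $q_Q$ be the remainders of $\ell_P$ and $\ell_Q$ after first-order expansion at $1$. On $[r_-,r_+]$ they satisfy $|q_P'(u)|,|q_Q'(u)|\le C|u-1|$. By (1), $q_P(u)+q_Q(u)\ge c(u-1)^2$ and
$$\mathcal L(\phi)-\mathcal L(1)=-f''(1)\,\xi(\phi-1)+\hat P(q_P\circ\phi)+\hat Q(q_Q\circ\phi).\tag{15}$$

For $g\in\mathcal G$, let $F$ be any of $g-1$, $|g-1|$, $q_P\circ g$ and $q_Q\circ g$. Then $|F|\le C|g-1|$. By Bernstein's inequality and a union bound, except with probability $Ce^{-N\delta^2}$, all these functions satisfy
$$|(\hat P-P)(F)|+|(\hat Q-P)(F)|\le C(\delta\|g-1\|_2+\delta^2).\tag{16}$$

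Let $\phi$ be a minimizer, and choose $g\in\mathcal G$ within $\delta$ of it. Each remainder $q$ satisfies $|q(\phi)-q(g)|\le C\delta(|g-1|+\delta)$. Combining this with (14), (15) and (16) gives
$$\mathcal L(\phi)-\mathcal L(1)\ge-f''(1)Z+c\|g-1\|_2^2-C\delta\|g-1\|_2-C\delta^2.$$
If $\psi$ attains $Z$, then $1+\psi\in\mathcal F_K$, and (15) gives
$$\mathcal L(\phi)-\mathcal L(1)\le\mathcal L(1+\psi)-\mathcal L(1)\le-f''(1)Z+C\delta^2.$$
The terms containing $Z$ cancel. Hence $\|g-1\|_2\le C\delta$, and so $\|\phi-1\|_2\le C\delta$. ∎
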